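# Exact Information and Estimation Limits of Semi-Blind Massive MIMO Aided by a Large Reconfigurable Intelligent Surface

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an uplink in which $K$ users reach an $M$-antenna base station directly and through a reconfigurable intelligent surface (RIS) with $N$ randomly switched on-off elements. All links are i.i.d. Rayleigh and unknown, and only some of the $T$ slots carry pilots. We consider the limit $M\asymp K$, $T\asymp N$, $\log N\le K=o(N)$, with i.i.d. bounded or Gaussian symbols. At every fixed signal-to-noise ratio (SNR), we prove that the mutual information equals, to leading order, the expected minimum of an explicit potential. The minimizer gives the minimum mean square error (MMSE) of the cascaded channel, up to a change of $\delta N$ in the numbers of slots, for any $\delta>0$. The order parameters are two matrices, whereas existing replica analyses use scalars. For Gaussian symbols and a positive fraction of data slots, the scalar restriction of the potential is strictly too large whenever it has a nonzero minimizer. We also find the sharp training length at which estimation from random pilots becomes possible.

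## I. Introduction

### A. Motivation

Passive beamforming requires the cascaded channel of every RIS element, and training these channels takes a number of slots proportional to $N$. Semi-blind receivers reduce this cost by learning from the payload. The basic question is how much a block of given length reveals at a given SNR.

He, Liu, Yuan, Zhang and Liang [1] cast this question as trilinear Bayesian inference. They proposed a message passing receiver and compared it with a replica prediction in which each unknown matrix has one scalar overlap. The prediction rests on unproved assumptions.

We answer the question rigorously when the surface is much larger than the antenna array, which is the regime where training is most expensive. The answer contains an effect that scalar overlaps miss. The direct link and the mean of the on-off pattern form a static MIMO channel that is common to all slots. Data are received better along its strong singular directions, so the cascaded channel is learned anisotropically.

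### B. Contributions

The following results hold for the model of Section II in the limit (3). The ratio $N/K$ may diverge arbitrarily slowly.

1. We determine the mutual information between the unknowns and the received block up to $o(NK)$, at every SNR and pilot fraction (Theorem 1). This also gives the noncoherent sum rate of i.i.d. signaling.
2. We determine the MMSE of the cascaded channel, up to a change of $\delta N$ in the numbers of slots (Theorem 2). The receiver is given no side information.
3. We find the sharp threshold for estimation from random pilots. For Gaussian symbols, we give a block length beyond which $\delta N$ pilots yield nontrivial estimation for any $\delta>0$, and we prove the strict gap to the scalar potential (Corollaries 1–3).

The results are information-theoretic, and we do not construct an efficient receiver. The fixed-ratio limit of [1] is covered only up to a normalized error that vanishes as $N/K$ grows.

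### C. Related Work

Noiseless training lengths and identifiability conditions for RIS channels appear in [2], [3]. The Bayesian analyses in [1], [4] extend replica calculations for bilinear models [5], [6]. Maillard et al. [7] argued that the approximation behind such calculations is not exact at extensive rank. The anisotropy found here is a separate effect, which persists as $K/N\to0$.

Rigorous formulas are known for generalized linear models [8], for models with a fixed number of indices [9], and for matrix and tensor factorization of fixed or slowly growing rank [10]–[12]. Our model can be viewed as a multi-index model with input dimension $N$ and $MK$ indices. Since $MK$ may be nearly $N^2$, those results do not apply. The main new step is a fourth-moment factorization (Lemma 5) that needs only $K=o(N)$.

We use several earlier ideas. Adding observations in sequence follows Reeves and Pfister [13]. The lower bound uses the Hamilton–Jacobi approach of Mourrat and coauthors [11], with a barrier suggested by [14]. The upper bound uses order-preserving paths, as in Reeves [10]. We also use the Lindeberg method [15], decorrelation by conditioning [16], a fourth-moment computation related to the product test [17], information bounds on selection bias [18], and Wasserstein continuity of entropy [19].

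### D. Organization and Notation

Sections II and III define the problem. Section IV states the results, and Section V concludes. The proofs are in the appendices.

*Notation:* $|\cdot|$ is the Euclidean or Frobenius norm, $\|\cdot\|$ is the operator norm, and $x\cdot y=\mathrm{Re}\,x^{\mathsf H}y$. A *standard* array has i.i.d. $\mathcal{CN}(0,1)$ entries. Logarithms are natural. The constant $C$ depends only on the fixed model parameters and may change between occurrences. The classical concentration and transport inequalities that we use are in [20].

## II. System Model

As in [1], the received block is
$$Y=\gamma\,G\big(S\odot(FX)\big)+HX+W,\qquad \gamma^2=\frac{p}{\rho(1-\rho)NK}.\tag{1}$$
The matrices $G\in\mathbb C^{M\times N}$, $F\in\mathbb C^{N\times K}$ and $W\in\mathbb C^{M\times T}$ are standard. The direct link $H$ has i.i.d. $\mathcal{CN}(0,p_0/K)$ entries. The pattern $S$ has i.i.d. Bernoulli$(\rho)$ entries and is known. The entries of $X\in\mathbb C^{K\times T}$ are i.i.d. with mean zero and variance one, and their law is either bounded (for example QPSK) or $\mathcal{CN}(0,1)$. All these matrices are independent. The parameters $p>0$, $p_0\ge0$ and $\rho\in(0,1)$ are fixed.

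Let $g_n$ be the $n$-th column of $G$ and $f_n^{\mathsf H}$ the $n$-th row of $F$. The cascaded channel of element $n$ is $\Theta_n=g_nf_n^{\mathsf H}$. With $\xi_{nt}=(s_{nt}-\rho)/\sqrt{\rho(1-\rho)}$, we can rewrite (1) as
$$Y=A_0X+Z+W,\qquad A_0=H+\gamma\rho\,GF,\qquad z_t=\sqrt{\tfrac{p}{NK}}\sum_n\xi_{nt}\Theta_nx_t .\tag{2}$$
The fluctuating part $Z$ has SNR $p$ per antenna. The static part has SNR $a=p_0+p\rho/(1-\rho)$, which is positive even if the direct link is blocked.

## III. Problem Formulation

### A. Semi-Blind Scheme

Write $X=[X_{\mathsf p},X_{\mathsf d}]$. The receiver knows the $T_{\mathsf p}$ columns of $X_{\mathsf p}$ but not the $T_{\mathsf d}=T-T_{\mathsf p}$ columns of $X_{\mathsf d}$. We let $N\to\infty$ with
$$\log N\le K=o(N),\qquad \frac MK\to\beta,\qquad \frac{T_{\mathsf p}}N\to\alpha_{\mathsf p},\qquad\frac{T_{\mathsf d}}N\to\alpha_{\mathsf d},\tag{3}$$
where $\beta$ and $\alpha_{\mathsf p}+\alpha_{\mathsf d}$ are positive and finite.

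### B. Bayesian Performance Measures

Since $g_n$ and $f_n$ share a phase ambiguity, we measure the error on $\Theta_n$. Define
$$\mathsf I(T_{\mathsf p},T_{\mathsf d})=I(G,F,H,X_{\mathsf d};Y\mid S,X_{\mathsf p}),$$
$$\mathsf{mse}(T_{\mathsf p},T_{\mathsf d})=\frac1{NMK}\sum_n\mathbb E\big|\Theta_n-\mathbb E[\Theta_n\mid Y,S,X_{\mathsf p}]\big|^2 .$$
The zero estimator has error one.

## IV. Asymptotic Performance Analysis

### A. Preliminaries

The order parameter is a matrix $Q=\mathrm{diag}(Q_g,Q_f)$ with Hermitian blocks of sizes $M$ and $K$, and $0\preceq Q\prec I$. Put $q_g=\mathrm{tr}\,Q_g/M$ and $q_f=\mathrm{tr}\,Q_f/K$. For a given $A\in\mathbb C^{M\times K}$ and a standard $\Omega\in\mathbb C^{M\times K}$, let
$$\hat A=A+\sqrt{p/K}\;Q_g^{1/2}\Omega\,Q_f^{1/2},\qquad \Sigma=(1+p)I-p\,q_fQ_g .$$
These represent the learned part of the channel in one slot and the covariance of the remaining disturbance. Let
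$$\mathcal C_A(Q)=I\big(x;\hat Ax+\Sigma^{1/2}w\mid\Omega\big),$$
where $x$ is one symbol vector and $w$ is standard. This is the mutual information of a coherent MIMO channel. The potential is
$$\mathcal P_A(Q)=N R(Q)+T\log\det\Sigma+T_{\mathsf d}\,\mathcal C_A(Q),\qquad R(Q)=-\log\det(I-Q)-\mathrm{tr}\,Q .\tag{4}$$

### B. Main Results

In this section $A$ has i.i.d. $\mathcal{CN}(0,a/K)$ entries.

**Theorem 1.** *For the model (1) in the limit (3),*
$$\mathsf I(T_{\mathsf p},T_{\mathsf d})=\mathbb E_A\min_Q\mathcal P_A(Q)+o(NK).$$

By the chain rule, $I(X_{\mathsf d};Y\mid S,X_{\mathsf p})=\mathsf I(T_{\mathsf p},T_{\mathsf d})-\mathsf I(T,0)$. Theorem 1 therefore gives the noncoherent sum rate of i.i.d. signaling up to $o(1)$ per user and slot. By a diagonal argument, if $K/N$ tends to a constant $r>0$ instead, the error is asymptotically at most $\epsilon(r)NK$, where $\epsilon(r)\to0$ as $r\to0$.

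**Theorem 2.** *In the same setting, let $Q^*(A)$ be any measurable minimizer of (4), and put $e=\mathbb E_A[1-q_g^*q_f^*]$. For every fixed $\delta\in(0,1)$,*
$$\mathsf{mse}\big(T_{\mathsf p}+\lceil\delta N\rceil,T_{\mathsf d}\big)-o(1)\ \le\ e\ \le\ \mathsf{mse}\big(\lfloor(1-\delta)T_{\mathsf p}\rfloor,\lfloor(1-\delta)T_{\mathsf d}\rfloor\big)+o(1).$$

The slack $\delta$ lets the statement hold at phase transitions as well. Suppose $\alpha_{\mathsf p}>0$ and take $(T_{\mathsf p},T_{\mathsf d})=(\lfloor s\alpha_{\mathsf p}N\rfloor,\lfloor s\alpha_{\mathsf d}N\rfloor)$. Since $\mathsf{mse}$ is bounded and monotone in $s$, Theorem 2 gives $\int|\mathsf{mse}-e|\,ds\to0$ on compact subsets of $(0,\infty)$.

### C. Case Studies: Pure Training and Gaussian Symbols

**Corollary 1.** *Let $T_{\mathsf d}=0$. Then*
$$\frac{\mathsf I}{NK}\to\min_{q_g,q_f\in[0,1)}\Big\{\beta R(q_g)+R(q_f)+\alpha_{\mathsf p}\beta\log\big(1+p-pq_gq_f\big)\Big\}.$$
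*Put $\alpha_c=(1+p)/(p\sqrt\beta)$. If $\alpha_{\mathsf p}<\alpha_c$, then $\mathsf{mse}\to1$. If $\alpha_{\mathsf p}>\alpha_c$, then $\limsup\mathsf{mse}<1$.*

For Gaussian symbols,
$$\log\det\Sigma+\mathcal C_A(Q)=\mathbb E_\Omega\log\det(\Sigma+\hat A\hat A^{\mathsf H}).\tag{5}$$
Let $\mu$ be the limiting Marchenko–Pastur law of the eigenvalues of $AA^{\mathsf H}$.

**Corollary 2.** *Suppose that the symbols are Gaussian and*
$$(\alpha_{\mathsf d}\beta p)^2\int\frac{\mu(dz)}{(1+p+z)^2}\int\frac{z^2\,\mu(dz)}{(1+p+z)^2}>1 .$$
*Then there is $c_0>0$ such that $\limsup\mathsf{mse}(\lceil\delta N\rceil,T_{\mathsf d})\le1-c_0$ for every $\delta>0$.*

By Corollary 1, the same pilots alone give $\mathsf{mse}\to1$ when $\delta<\alpha_c$.

Assigning one scalar overlap to each channel matrix, as replica analyses do, amounts to restricting (4) to multiples of the identity. For Gaussian symbols, define
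$$P_{\rm sc}(q_g,q_f)=\lim\frac{1}{NK}\mathbb E_A\mathcal P_A\big(\mathrm{diag}(q_gI,q_fI)\big).$$
The limit exists by (5) and the Marchenko–Pastur theorem.

**Corollary 3.** *Suppose that the symbols are Gaussian, $\alpha_{\mathsf d}>0$, and $P_{\rm sc}$ has a nonzero minimizer, which holds for example when $\alpha_{\mathsf p}>\alpha_c$. Then $\limsup\mathsf I/(NK)<\min P_{\rm sc}$.*

## V. Conclusions

For an on-off RIS that is much larger than the antenna array, semi-blind inference reduces to a variational problem involving a coherent MIMO channel. Its order parameters are matrices that adapt to the static link. The exact limit at a fixed ratio $N/K$ is not settled here, nor is the question of when message passing attains the MMSE in Theorem 2.

## Appendix A. Reduction to a Reference Model

Consider an observation $V(\vartheta)+W$, where $\vartheta\sim P$, the noise $W$ is standard, and $V$ may depend on independent known variables. Its mutual information is $\mathbb E\mathcal F-\dim W$, where
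$$\mathcal F=-\log\!\int\! e^{-|V(\vartheta)+W-V(\vartheta')|^2}P(d\vartheta')=\min_\nu\Big\{\int|V(\vartheta)+W-V(\vartheta')|^2\nu(d\vartheta')+D(\nu\|P)\Big\}.\tag{6}$$
The minimum is attained at the posterior. A *replica* is a posterior sample $\vartheta'$, together with $W'=V(\vartheta)+W-V(\vartheta')$. It has the same joint law with the known variables as $(\vartheta,W)$.

**Lemma 1.** *The mutual informations for two signals $V$ and $\tilde V$ differ by at most $8(\|V\|_{L^2}+\|\tilde V\|_{L^2})\|V-\tilde V\|_{L^2}$.*

*Proof.* Let $\Delta=\tilde V-V$. Insert the posterior for $V$ into (6) for $\tilde V$. Since $\mathbb E\,W\cdot\Delta=\mathbb E\,W'\cdot\Delta'=0$,
$$\mathbb E(\tilde{\mathcal F}-\mathcal F)\le\mathbb E\big[|W'+\Delta-\Delta'|^2-|W'|^2\big]=2\mathbb E(V-V')\cdot\Delta+\mathbb E|\Delta-\Delta'|^2 .$$
Apply Cauchy–Schwarz, and then exchange $V$ and $\tilde V$. ∎

Let $v_n=(g_n,f_n)$ and $v=(v_n)_{n\le N}$. For $\Lambda=\mathrm{diag}(\Lambda_g,\Lambda_f)\succeq0$ and $\lambda\ge0$, we introduce the side observations
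$$\Lambda^{1/2}v_n+\text{standard noise},\qquad\sqrt{\lambda/K}\,\Theta_n+\text{standard noise}.\tag{7}$$
The *reference model* is (2) with $A_0$ replaced by a known matrix $A$ and with i.i.d. $\mathcal N(0,1)$ variables $\xi_{nt}$.

**Lemma 2.** *Include (7) with $\Lambda=\zeta I$ and $\zeta,\lambda\in[0,1]$. The mutual information of (1) differs by $o(NK)$ from that of the reference model, averaged over $A$ with i.i.d. $\mathcal{CN}(0,a/K)$ entries.*

*Proof. Step 1: the static link.* Put $\eta=\sqrt{K/N}$. The matrix $GF(F^{\mathsf H}F)^{-1/2}$ is standard and independent of $F$. Hence $A_1=H+\gamma\rho\sqrt N\,GF(F^{\mathsf H}F)^{-1/2}$ has i.i.d. $\mathcal{CN}(0,a/K)$ entries, and
$$\mathbb E|A_0-A_1|^2\le C\,\mathbb E|F^{\mathsf H}F/N-I|^2=CK^2/N.$$
Let $A=\sqrt{1-\eta^2}A_1+\eta A_2$, where $A_2$ is an independent copy of $A_1$. Then
$$\mathbb E|A-A_0|^2=o(K),\qquad I(A;v,H)\le MK\log(N/K)=o(NK).\tag{8}$$
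Revealing $A$ thus changes the mutual information by $o(NK)$.

Talagrand's transport inequality, applied given $A$, provides a standard $\bar v$ that is independent of $A$ and satisfies $\mathbb E|v-\bar v|^2=o(NK)$. We take this coupling independent of $(\xi,X,W)$. Since $K\ge\log N$, all $|v_n|^2$ and $|\bar v_n|^2$ are at most $CK$ with probability $1-o(1)$. Therefore $\sum_n\mathbb E|\Theta_n-\bar\Theta_n|^2=o(NK^2)$. Replacing $(A_0,v)$ by $(A,\bar v)$ changes the signal by $o(NK)$ in mean square, and Lemma 1 applies.

*Step 2: the pattern.* Fix any real matrix $\xi$. Let $\pi$ be the output density, $h(\xi)$ its entropy, and $\varphi$ the noise density. The derivative $b=\partial z_t/\partial\xi_{nt}$ has all $L^q$ norms of order $\eta$. Let $\pi_k=\partial^k\pi/\partial\xi_{nt}^k$. Then $\pi_k/\pi$ is the posterior mean of $H_k=(-b\cdot\nabla)^k\varphi(W)/\varphi(W)$, whose $L^q$ norms are $O(\eta^k)$. We have
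$$\partial_{nt}^3h=-\int\pi_3\log\pi-3\int\pi_1\pi_2/\pi+\int\pi_1^3/\pi^2 .$$
The last two terms are $O(\eta^3)$. Integrate the first by parts once and use $\nabla\log\pi=-2\hat W$, where $\hat W$ is the posterior mean of $W$. Its modulus is at most
$$2\,\mathbb E|H_2\,b\cdot\hat w_t|\le C\eta^2\big(\mathbb E|g_n^{\mathsf H}\hat w_t|^2/N\big)^{1/2}.$$
Since $\sum_n\mathbb E|g_n^{\mathsf H}\hat w_t|^2\le\mathbb E\|G\|^2|\hat w_t|^2\le CNK$, we obtain $\sum_{n,t}|\partial^3_{nt}h|\le C\eta NK$ for every $\xi$.

Now make each entry of $\xi$ Gaussian with probability $s$, independently, and leave it two-valued otherwise. The two laws share their first two moments. By Taylor's formula, the difference of their expectations of a function $u$ equals $\int u'''k$. The kernel $|k|$ is at most $C$ times the Gaussian density, because the two-valued law has compact support. Hence
$$\Big|\frac{d}{ds}\mathbb Eh\Big|\le\frac Cs\,\mathbb E\sum_{n,t}|\partial_{nt}^3h|\le\frac{C\eta NK}{s}.$$
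Integrate over $[\eta,1]$ and use Lemma 1 on $[0,\eta]$. The total change is at most $C(\sqrt\eta+\eta\log(1/\eta))NK$. ∎

Since $\|A\|\le C$ with probability $1-o(1)$, and all informations involved are $O(NK+N|A|^2)$, we may condition on such an $A$. From now on we work in the reference model unless stated otherwise. All $o(\cdot)$ terms are uniform over $A$ and $\Lambda$ of bounded norm and over the numbers of slots.

## Appendix B. Concentration of the Overlaps

Let $B=\lfloor\sqrt{N/K}\rfloor$. A *batch* consists of $J_{\mathsf p}=\lfloor T_{\mathsf p}/B\rfloor$ pilot slots and $J_{\mathsf d}=\lfloor T_{\mathsf d}/B\rfloor$ data slots. Its size $J$ satisfies $K=o(J)$ and $J=o(N)$. The at most $2B$ slots left after $B$ batches carry $o(NK)$ information.

Let $\mathcal D$ consist of $j$ batches and the first observation in (7). Write $\mathcal I_j(\Lambda)$ for its mutual information with the unknowns. Put $\hat v=\mathbb E[v\mid\mathcal D]$ and $Q_j(\Lambda)=\mathbb E\hat v_1\hat v_1^{\mathsf H}$.

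The model is invariant under permutations of the elements, under $v_n\to e^{i\phi}v_n$, and under a sign change of $g_n$ together with the $n$-th row of $\xi$. Hence $Q_j(\Lambda)$ is block diagonal and $\mathbb E\hat v_1\hat v_1^{\mathsf T}=0$. The I-MMSE relation [21] and data processing give
$$\nabla\mathcal I_j=N(I-Q_j),\qquad\Lambda\preceq\Lambda'\ \Rightarrow\ Q_j(\Lambda)\preceq Q_j(\Lambda').\tag{9}$$
For a fixed $\varepsilon\in(0,1]$, define the *defect* $d$ by
$$\mathcal I_j(\Lambda+\varepsilon I)-\mathcal I_j(\Lambda)=\varepsilon\,\mathbb E|v-\hat v|^2-\varepsilon d\,NK .$$
By (9), $0\le d\le K^{-1}\mathrm{tr}\,[Q_j(\Lambda+\varepsilon I)-Q_j(\Lambda)]$.

**Lemma 3.** *Let $\omega$ have independent coordinates, and let $I(U;\omega)=o(NK)$. Let $\Phi_u$ be uniformly Lipschitz real functions, with $\bar\Phi(u)=\mathbb E\Phi_u(\omega)$. Then $\mathbb E|\Phi_U(\omega)-\bar\Phi(U)|^2=o(NK)$ in each of these cases:*

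1. *the coordinates are Gaussian with unit variance;*
2. *the coordinates are bounded and every $\Phi_u$ is convex;*
3. *the coordinates are bounded and there are $O(NK)$ of them.*

*Proof.* In cases 1 and 2, Gaussian concentration and Talagrand's convex concentration give $\mathbb E\exp((\Phi_u-\bar\Phi(u))^2/C)\le2$. In case 3, changing $\Phi_u$ by $t$ requires changing $t^2/C$ coordinates. Concentration in Hamming distance then gives $\mathbb E\exp((\Phi_u-\bar\Phi(u))^4/(CNK))\le2$. The Donsker–Varadhan inequality bounds the mean of each exponent under the joint law by $I(U;\omega)+\log2$. ∎

The lemma can be applied to several independent vectors in turn. At each stage, we average over the vectors already treated and include the remaining ones in $U$.

To obtain Lipschitz functions we clip the signal. Let $G^\circ$ be the Euclidean projection of $G$ onto the convex set $\{\|G\|\le C\sqrt N,\ \max_n|g_n|\le C\sqrt K\}$. Project $F$, $X_{\mathsf p}$ and $X_{\mathsf d}$ onto $\{\|\cdot\|\le C\sqrt N\}$. With probability $1-o(1)$, these projections change nothing. For $L\ge1$, let $[\cdot]_L$ project each entry onto the disc of radius $L$, and put
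$$Z^L=\sqrt{p/N}\;G^\circ\big(\xi\odot[F^\circ X^\circ/\sqrt K]_L\big).$$
This is a linear function of $\xi$ with norm at most $CL$. Since the entries of $\xi$ are uncorrelated,
$$\begin{aligned}\mathbb E_\xi|Z^L(v,X)-Z^L(\tilde v,\tilde X)|^2&\le CL^2\big(|v-\tilde v|^2+|X-\tilde X|^2\big),\\ \mathbb E_\xi|Z^L|^2\le CL^2NK,\qquad\mathbb E|Z-Z^L|^2&\le(CL^{-2}+o(1))NK.\end{aligned}\tag{10}$$

**Lemma 4.** *Let $\mathcal D'$ contain $\mathcal D$, with $I(v;\mathcal D'\mid\mathcal D)\le\kappa NK$. Let $v'$ be a replica given $\mathcal D'$. With the supremum taken over real-linear maps,*
$$\mathbb E\sup_{\|\mathsf M\|\le1}\sum_n\big|v_n\cdot\mathsf Mv_n'-\mathbb E[\hat v_1\cdot\mathsf M\hat v_1]\big|\le\big(C\sqrt{d+\kappa/\varepsilon}+o(1)\big)NK .$$

*Proof.* Restrict $\mathsf M$ to a $(K/N)$-net and replace the absolute values by signs. This gives operators $\mathsf M_u=\bigoplus_n(\pm\mathsf M)$, indexed by a set of log-cardinality at most $N+CK^2\log(CN/K)=o(NK)$. It suffices to bound $\mathbb E\max_u(v\cdot\mathsf M_uv'-\mathbb E[\hat v\cdot\mathsf M_u\hat v])$.

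*Step 1: replacing replicas by means.* Let $E$ be any variable with $I(v;E\mid\mathcal D)\le\kappa NK$, and let $z$ be fresh standard noise. Then
$$I(v;\sqrt\varepsilon v+z\mid\mathcal D)\le\kappa NK+\varepsilon\,\mathbb E|v-\mathbb E[v\mid\mathcal D,E]|^2.$$
By the definition of $d$, this gives $\mathbb E|\mathbb E[v\mid\mathcal D,E]-\hat v|^2\le(d+\kappa/\varepsilon)NK$.

Let $U$ be the maximizing index, which has entropy $o(NK)$. Apply the last bound to $v$ with $E=(\mathcal D',v',U)$, and then to $v'$ with $E=U$. By Cauchy–Schwarz, we may replace $v\cdot\mathsf M_Uv'$ by $\hat v\cdot\mathsf M_U\hat v$ within the stated error.

Let $\mathsf V$ be the real posterior covariance of $v$ given $\mathcal D$. Then $\hat v\cdot\mathsf M_u\hat v=\mathbb E[v\cdot\mathsf M_uv\mid\mathcal D]-\mathrm{tr}\,\mathsf M_u\mathsf V$. By Bernstein's inequality for Gaussian quadratic forms and a union bound, the first term is uniformly within $o(NK)$ of its mean, in expectation. Put $\mathsf P_u=I/2+(\mathsf M_u+\mathsf M_u^{\mathsf T})/4$, so that $0\preceq\mathsf P_u\preceq I$. It remains to prove that, for every $\mathcal D$-measurable index $U$,
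$$\mathbb E\,\mathrm{tr}\,\mathsf P_U(\mathsf V-\mathbb E\mathsf V)\ge-(d+o(1))NK.\tag{11}$$

*Step 2: fixed indices.* Let $i(u)=I(v;\sqrt\varepsilon\,\mathsf P_u^{1/2}v+z\mid\mathcal D)$. The observations associated with $\mathsf P_u$ and $I-\mathsf P_u$ are together equivalent to $\sqrt\varepsilon v+z$. The second has information at most $\varepsilon\,\mathrm{tr}(I-\mathsf P_u)\mathbb E\mathsf V$. By subadditivity,
$$i(u)\ge\varepsilon\,\mathrm{tr}\,\mathsf P_u\mathbb E\mathsf V-\varepsilon d\,NK.$$
The observation with the adaptive index $U$ has information at most $\varepsilon\,\mathbb E\,\mathrm{tr}\,\mathsf P_U\mathsf V$. Thus (11) follows if this information is at least $\mathbb E\,i(U)-o(NK)$.

*Step 3: adaptive indices.* Let $\mathcal F_u$ be (6) for $\mathcal D$ together with the observation indexed by $u$, and put $\bar{\mathcal F}(u)=\mathbb E\mathcal F_u$. Because $U$ is a function of $\mathcal D$, the adaptive experiment has negative log-density $\mathcal F_U$, up to a constant. We must therefore show
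$$\mathbb E\mathcal F_U\ge\mathbb E\bar{\mathcal F}(U)-o(NK).\tag{12}$$
Define $\mathcal F^L_u$ by replacing $AX+Z$ with $AX^\circ+Z^L$. Inserting the posterior of the adaptive experiment into (6), as in Lemma 1, gives $\mathbb E\mathcal F_U^L\le\mathbb E\mathcal F_U+(C/L+o(1))NK$. Lemma 1 also gives $|\bar{\mathcal F}^L(u)-\bar{\mathcal F}(u)|\le(C/L+o(1))NK$.

By (6) and Minkowski's inequality, a change in $\sqrt{\mathcal F}$ is at most the largest change in $V(\vartheta)+W-V(\vartheta')$ over $\vartheta'$. Hence $(\mathcal F_u^L)^{1/2}$ is Lipschitz in $\xi$ and the noises. By (10), its average over these variables is Lipschitz in $(v,X_{\mathsf d})$. Lemma 3, used for $U$ and for constant indices, gives
$$\mathbb E\mathcal F^L_U=\mathbb E\,m(U,X_{\mathsf p})+o(NK),\qquad m(u,X_{\mathsf p})=\mathbb E[\mathcal F_u^L\mid X_{\mathsf p}].$$
By Lemma 1 and (10), $m/\sqrt{NK}$ is Lipschitz in $X_{\mathsf p}$. One more use of Lemma 3 gives $\mathbb E\mathcal F_U^L=\mathbb E\bar{\mathcal F}^L(U)+o(NK)$. Letting $L\to\infty$ after $N$ proves (12). ∎

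## Appendix C. Information Carried by One Batch

### 1) A fourth-moment factorization

**Lemma 5.** *Consider an array $((g_n,f_n)_{n\le N},(w_t,x_t)_{t\le J})$ and a primed array of the same shape, with arbitrary dependence between them. Within each array, let all entries be independent and centered, with a fixed sub-Gaussian law for each of the four kinds of entry. Put $v_n=(g_n,f_n)$. Suppose that a deterministic $P=\mathrm{diag}(P_g,P_f)$ with $\|P\|\le1$ satisfies*
$$\mathbb E\sup_{\|\mathsf M\|\le1}\frac1N\sum_n|v_n^{\mathsf T}\mathsf Mv_n'-\mathrm{tr}\,\mathsf M^{\mathsf T}P|=o(K).\tag{13}$$
*Then, for independent uniform indices $n$ and $t$,*
$$\mathbb E(w_t^{\mathsf T}g_n)(x_t^{\mathsf T}f_n)(w_t'^{\mathsf T}g_n')(x_t'^{\mathsf T}f_n')=\mathbb E(w_t^{\mathsf T}P_gw_t')(x_t^{\mathsf T}P_fx_t')+o(K^2).\tag{14}$$

*Proof. Step 1: conditional independence.* Replace each entry by its conditional mean on a partition with $\ell$ cells. Let the partitions refine slowly enough that $K\log^2\ell=o(J)$, while the $L^8$ error of each entry tends to zero. This preserves (13) and changes both sides of (14) by $o(K^2)$. Choose $k_0$ with $K\log\ell=o(k_0)$ and $k_0\log\ell=o(J)$.

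Let $u=(w,x,w',x')$ be the variables of a uniform slot. Let $e_1,e_2,\dots$ be the pairs $(v,v')$ of independently sampled uniform elements. By the chain rule, some $k<k_0$ satisfies
$$I(u;e_{k+1}\mid\mathcal G)\le CK\log\ell/k_0=o(1),\qquad\mathcal G=(e_1,\dots,e_k).$$
Write $e_{k+1}=(v,v')$. By Pinsker's inequality, we may make $u$ and $(v,v')$ conditionally independent given $\mathcal G$, at a cost of $o(1)$ in total variation.

*Step 2: restoring the marginals.* The entropy of $\mathcal G$ is $o(KJ)$. Within one array, distinct elements and distinct slots are independent. Hence each of $v$, $v'$, $(w,x)$ and $(w',x')$ has mutual information $o(K)$ with $\mathcal G$.

Marton's inequality, applied given $\mathcal G$, couples each of these four vectors to a barred vector that has the original product law and is independent of $\mathcal G$. The two differ in $o(K)$ coordinates on average, and hence by $o(K)$ in mean square. We choose these couplings so that the element variables and the slot variables remain conditionally independent.

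Now $\mathbb E|\bar w^{\mathsf T}(g-\bar g)|^2=o(K)$. Also,
$$\mathbb E\big[|(w-\bar w)^{\mathsf T}g|^2\mid\mathcal G\big]\le\|\mathbb E[gg^{\mathsf H}\mid\mathcal G]\|\;\mathbb E\big[|w-\bar w|^2\mid\mathcal G\big],$$
and the first factor has mean at most $\mathbb E\|N^{-1}\sum_ng_ng_n^{\mathsf H}\|\le C$. Thus $w^{\mathsf T}g/\sqrt K$ changes by $o(1)$ in probability when bars are added. The same holds for the other three inner products. All four have bounded eighth moments under both the original law and the barred law. It therefore suffices to prove (14) for the barred vectors, and we drop the bars.

*Step 3: quadratic forms.* For every $\mathcal G$-measurable $\mathsf M$ with $|\mathsf M|\le1$, we claim that
$$\mathbb E|v^{\mathsf T}\mathsf Mv'-\mathrm{tr}\,\mathsf M^{\mathsf T}P|^2=o(K).\tag{15}$$
Split the singular values of $\mathsf M$ at $L/\sqrt K$. The small part contributes $o(K)$, by (13), Step 2 and the moment bounds. The large part has nuclear norm at most $\sqrt K/L$. Since $v$ and $v'$ each have their product law given $\mathcal G$, it contributes at most $CK/L^2$. Letting $L\to\infty$ proves (15).

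*Step 4: the error tensor.* Define
$$\mathsf K_{ikjl}=\mathbb E[g_if_kg_j'f_l'\mid\mathcal G]-(P_g)_{ij}(P_f)_{kl},\qquad D_{jl}=\sum_{i,k}w_ix_k\mathsf K_{ikjl}.$$
The error in (14) is $\mathbb E\,w'^{\mathsf T}Dx'$, which is at most $CK(\mathbb E\|D\|^4)^{1/4}$ in modulus. We show that $\mathbb E\|D\|^4=o(K^4)$.

Let $\|\cdot\|_4$ be the Schatten norm. Expanding the fourth power gives, for fixed matrices $D_i$,
$$\mathbb E\Big\|\sum_iw_iD_i\Big\|_4^4\le C\,\mathrm{tr}\Big(\sum_iD_iD_i^{\mathsf H}\Big)^2+C\,\mathrm{tr}\Big(\sum_iD_i^{\mathsf H}D_i\Big)^2 .$$
The two traces are the fourth powers of the Schatten norms of the block row and the block column formed by the $D_i$. Apply this inequality to $w$ and then to $x$. It bounds $\mathbb E[\|D\|^4\mid\mathcal G]$ by $C\sum\|\mathsf K_\sigma\|^2|\mathsf K|^2$, where $\mathsf K_\sigma$ runs over the four flattenings
$$(j\,|\,ikl),\qquad(jik\,|\,l),\qquad(ji\,|\,lk),\qquad(jk\,|\,li).$$

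Given $\mathcal G$, the products $g_if_k$ are orthogonal with bounded variance, and so are the primed products. Hence the flattening $(ik\,|\,jl)$ has norm at most $C$. This gives $|\mathsf K|^2\le CK^2$, and it bounds the norms of the first two flattenings by $C\sqrt K$.

Tested on matrices $\mathsf M_1,\mathsf M_2$ of unit Frobenius norm, the third flattening equals
$$\mathbb E[(g^{\mathsf T}\mathsf M_1g')(f^{\mathsf T}\mathsf M_2f')\mid\mathcal G]-\mathrm{tr}(\mathsf M_1^{\mathsf T}P_g)\,\mathrm{tr}(\mathsf M_2^{\mathsf T}P_f).$$
The fourth equals $\mathbb E[(f^{\mathsf T}\mathsf M_1g')(g^{\mathsf T}\mathsf M_2f')\mid\mathcal G]+O(1)$. Both norms are always at most $CK$. Both have mean $o(K)$ by (15), since $P$ is block diagonal. Thus $\mathbb E\|\mathsf K_\sigma\|^2=o(K^2)$ in all four cases. ∎

### 2) The equivalent slot

Let $0\preceq\mathbf Q\preceq I$ be an operator on $M\times K$ matrices. Consider
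$$y=\big(A+\sqrt{p/K}\,(E_1+E_2)\big)x+w,$$
where $E_1$ and $E_2$ are independent circular Gaussian matrices with covariances $\mathbf Q$ and $I-\mathbf Q$. Only $E_1$ is known. Define
$$\psi_{\mathsf d}(\mathbf Q)=I(E_2,x;y\mid E_1),\qquad\psi_{\mathsf p}(\mathbf Q)=I(E_2;y\mid E_1,x).$$
Let $Q_g\otimes Q_f$ denote the operator $D\mapsto Q_gDQ_f$, and put $\Psi(Q)=(J_{\mathsf p}\psi_{\mathsf p}+J_{\mathsf d}\psi_{\mathsf d})(Q_g\otimes Q_f)$.

Given $x$, the term $\sqrt{p/K}E_2x$ is Gaussian with covariance $(p/K)(|x|^2I-(x^{\mathsf H}Q_fx)Q_g)$. This matrix commutes with $\Sigma-I$ and differs from it by $O(\sqrt K)$ in expected nuclear norm. Their square roots thus differ by $o(K)$ in mean square, and Lemma 1 gives, uniformly in $Q$,
$$NR(Q)+B\Psi(Q)=\mathcal P_A(Q)+o(NK).\tag{16}$$

We need the derivative of the output entropy $h$ along a Gaussian interpolation. Suppose that, given $\vartheta$, the signal is Gaussian with a fixed mean and real covariance $\mathsf S(\vartheta)$. Suppose that the part driven by known variables has cross-covariance $\mathsf C(\vartheta,\vartheta')$. Gaussian integration by parts gives
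$$\dot h=-\frac12\,\mathbb E\!\int\!\Big(\log\pi\;\mathbb E_\vartheta\,\mathrm{tr}(\dot{\mathsf S}\nabla^2\varphi)+\pi^{-1}\,\mathbb E_{\vartheta,\vartheta'}\nabla\varphi\cdot\dot{\mathsf C}\nabla\varphi'\Big).$$
Here $\varphi$ and $\varphi'$ are the noise densities centered at the two signals, and the inner expectations also average over the unknown Gaussian variables. Integrating the first term by parts in the output gives
$$\dot h=2\,\mathbb E\big[W\cdot(\dot{\mathsf S}(\vartheta)-\dot{\mathsf C}(\vartheta,\vartheta'))W'\big].\tag{17}$$

**Lemma 6.** *There is a concave nondecreasing function $\tau$ with $\tau(0+)=0$ such that, for every fixed $\varepsilon$ and all $j\le B$,*
$$\big|\mathcal I_{j+1}(\Lambda)-\mathcal I_j(\Lambda)-\Psi(Q_j(\Lambda))\big|\le(\tau(d)+o(1))NK/B .$$

*Proof.* Let $Q=Q_j(\Lambda)$. In each slot of the new batch, replace $z_t$ by
$$\sqrt{1-s}\,z_t+\sqrt{sp/K}\,(E_{1t}+E_{2t})x_t,$$
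using independent matrices with $\mathbf Q=Q_g\otimes Q_f$. Consider the entropy of the batch given $\mathcal D$ and the known variables, minus that of its noise. It equals $\mathcal I_{j+1}-\mathcal I_j$ at $s=0$ and $\Psi(Q)$ at $s=1$. We apply (17), which splits over the slots.

Given $x_t$, the matrix $\dot{\mathsf S}_t$ is an average of $N$ independent centered terms. Hence $\mathbb E|\dot{\mathsf S}_t|^2\le CK^2/N$. Since $w_t$ is independent of $\dot{\mathsf S}_t$, we get $|\mathbb E\,w_t\cdot\dot{\mathsf S}_tw_t'|\le CK\sqrt{K/N}=o(K)$.

For the second term, put $\chi_{nt}=w_t^{\mathsf H}g_nf_n^{\mathsf H}x_t$. Then
$$2w_t\cdot\dot{\mathsf C}_tw_t'=\frac pK\,\mathrm{Re}\Big[(w_t^{\mathsf H}Q_gw_t')(x_t'^{\mathsf H}Q_fx_t)-\frac1N\sum_n\big(\chi_{nt}\overline{\chi_{nt}'}+\chi_{nt}\chi_{nt}'\big)\Big].$$
The new batch carries $O(JK)=o(NK)$ information, so Lemma 4 applies with $\kappa=o(1)$. If $d\to0$, it gives (13) for the suitably conjugated arrays. The matrix $P$ is $\mathrm{diag}(Q_g,Q_f^{\mathsf T})$ for the first product and zero for the second. By Lemma 5, the displayed term sums to $o(JK)$ in expectation.

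Finally, a subsequence argument turns Lemma 5 into a bound with a modulus of continuity in the normalized error of (13). Compose this modulus with the bound $C\sqrt d$ of Lemma 4 and take a concave majorant. This gives $\tau$, independently of $\varepsilon$. ∎

**Lemma 7.** *Fix a block-diagonal $0\preceq\bar Q\preceq I$. There is a block-diagonal $\Gamma(Q)$, nondecreasing in $Q$, with $0\preceq\Gamma(Q)\preceq(C/B)I$ and*
$$\Psi(\bar Q)-\Psi(Q)=N\,\mathrm{tr}\,\Gamma(Q)(Q-\bar Q).$$
*Moreover, $0\le B(\Psi(0)-\Psi(Q))\le CNKq_gq_f$.*

*Proof.* For $\mathsf o\in\{\mathsf p,\mathsf d\}$, formula (17) gives $\nabla\psi_{\mathsf o}=-\mathbf U_{\mathsf o}$, where $\mathbf U_{\mathsf o}=(p/K)\mathbb E\hat u\hat u^{\mathsf H}$ and $\hat u$ is the posterior mean of $\mathrm{vec}(wx^{\mathsf H})$. Increasing $\mathbf Q$ reveals a further independent summand of $E_1+E_2$. Hence $\mathbf U_{\mathsf o}$ is nondecreasing in $\mathbf Q$, and $0\preceq\mathbf U_{\mathsf o}\preceq(p/K)I$.

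Let $\mathbf U$ be the average of $J_{\mathsf p}\mathbf U_{\mathsf p}+J_{\mathsf d}\mathbf U_{\mathsf d}$ along the segment from $\bar Q_g\otimes\bar Q_f$ to $Q_g\otimes Q_f$. Then
$$\Psi(\bar Q)-\Psi(Q)=\mathrm{tr}\,\mathbf U\big[(Q_g-\bar Q_g)\otimes Q_f+\bar Q_g\otimes(Q_f-\bar Q_f)\big].$$
Define $\Gamma$ by $N\,\mathrm{tr}\,\Gamma_gD=\mathrm{tr}\,\mathbf U(D\otimes Q_f)$ and $N\,\mathrm{tr}\,\Gamma_fD=\mathrm{tr}\,\mathbf U(\bar Q_g\otimes D)$. For $D\succeq0$, both expressions are nonnegative, nondecreasing in $Q$, and at most $CJ\,\mathrm{tr}\,D$. Taking $\bar Q=0$ gives the last claim. ∎

## Appendix D. Proof of Theorem 1

Let $c=\min_Q\{NR(Q)+B\Psi(Q)\}$. For $s<1$, define
$$\phi_s(\Lambda)=(1-s)N\log\det\Big(I+\frac\Lambda{1-s}\Big)=N\min_Q\big\{(1-s)R(Q)+\mathrm{tr}\,\Lambda(I-Q)\big\}.\tag{18}$$
The minimizer satisfies $I-Q=(I+\Lambda/(1-s))^{-1}$, and $\mathcal I_0=\phi_0$. We prove two bounds. The first holds for every fixed $\delta>0$ and $s=j/B\le1-\delta$:
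$$\mathcal I_j(\Lambda)\ge sc+\phi_s(\Lambda)-o(NK).\tag{19}$$
The second holds for all $j\le B$, all $\bar Q$ and bounded $\Lambda$:
$$\mathcal I_j(\Lambda)\le NR(\bar Q)+j\Psi(\bar Q)+N\,\mathrm{tr}\,\Lambda(I-\bar Q)+o(NK).\tag{20}$$
Since $\mathcal I_j$ increases with $j$ and $c=O(NK)$, these bounds give $\mathcal I_B(0)=c+o(NK)$. Theorem 1 then follows from (16) and Lemma 2.

*Proof of (19).* Let $m_j=\min_{\Lambda\succeq0}(\mathcal I_j-\phi_{j/B})$, so that $m_0=0$. For $j\ge1$ the minimum is attained, because $\mathcal I_j\ge\phi_0$ and $\phi_0-\phi_s$ is coercive. Let $\Lambda$ be a minimizer and $Q=Q_j(\Lambda)$. The optimality conditions say that
$$D=I-Q-(I+\Lambda/(1-s))^{-1}$$
satisfies $D\succeq0$ and $D\Lambda=0$. The compression of $D$ to $\ker\Lambda$ equals that of $-Q$. Hence $D=0$.

We next bound $\Lambda$. Given all other unknowns, each of $g_1$ and $f_1$ is observed through a linear Gaussian model. The $jJ$ slots contribute an expected precision of at most $CsI$. Convexity of the matrix inverse gives $I-Q\succeq(I+\Lambda+CsI)^{-1}$. Together with $D=0$, this yields $\Lambda\preceq C(1-s)I$.

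Minimality also gives $\mathcal I_j(\Lambda+\varepsilon I)-\mathcal I_j(\Lambda)\ge\phi_s(\Lambda+\varepsilon I)-\phi_s(\Lambda)$. Since the two gradients agree at $\Lambda$, we have $d\le C\varepsilon/\delta$.

The batches are i.i.d. given $v$, so the increments of $\mathcal I_j$ decrease in $j$. Also $\partial_s\phi_s=-NR(Q)$ at this point, and $|\partial_s^2\phi_s|\le CNK/\delta$. Lemma 6 therefore gives
$$\begin{aligned}m_j-m_{j-1}&\ge(\mathcal I_{j+1}-\mathcal I_j)(\Lambda)+(\phi_{s-1/B}-\phi_s)(\Lambda)\\&\ge\frac1B\Big[B\Psi(Q)+NR(Q)-\big(\tau(C\varepsilon/\delta)+o(1)\big)NK\Big].\end{aligned}$$
The first two terms in the bracket total at least $c$. Sum over $j$, let $N\to\infty$, and then let $\varepsilon\to0$.

*Proof of (20).* For $\zeta\ge0$, define a path backwards by
$$\Lambda_j=\Lambda+\zeta I,\qquad\Lambda_i=\Lambda_{i+1}+\Gamma_i,\qquad\Gamma_i=\Gamma(Q_i(\Lambda_{i+1})).$$
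It is bounded by Lemma 7. Put $e_i=K^{-1}\mathrm{tr}\,[Q_i(\Lambda_{i+1}+\varepsilon I)-Q_i(\Lambda_{i+1})]$, and write $Q=Q_i(\Lambda_{i+1})$. For large $N$ we have $\Gamma_i\preceq\varepsilon I$, so (9) gives
$$\mathcal I_i(\Lambda_i)\ge\mathcal I_i(\Lambda_{i+1})+N\,\mathrm{tr}\,\Gamma_i(I-Q)-Ce_iNK/B.$$
Combining this with Lemmas 6 and 7, we obtain
$$\mathcal I_{i+1}(\Lambda_{i+1})\le\mathcal I_i(\Lambda_i)+\Psi(\bar Q)-N\,\mathrm{tr}\,\Gamma_i(I-\bar Q)+\big(\tau(e_i)+Ce_i+o(1)\big)\frac{NK}B .$$
Sum over $i$, and use $\mathcal I_0(\Lambda_0)\le NR(\bar Q)+N\,\mathrm{tr}\,\Lambda_0(I-\bar Q)$ from (18). This proves (20) up to $C\zeta NK$ and the error terms.

The maps $Q_i$ and $\Gamma$ are nondecreasing. By induction, $\Lambda_i(\zeta')\succeq\Lambda_i(\zeta)+(\zeta'-\zeta)I$ whenever $\zeta'\ge\zeta$. Hence $k_i(\zeta)=K^{-1}\mathrm{tr}\,Q_i(\Lambda_{i+1}(\zeta))$ is bounded and nondecreasing, and $e_i\le k_i(\zeta+\varepsilon)-k_i(\zeta)$. The average of $e_i$ over $\zeta\in[0,\sqrt\varepsilon]$ is thus at most $C\sqrt\varepsilon$. Average the summed inequality over $\zeta$ and use the concavity of $\tau$. Letting $N\to\infty$ and then $\varepsilon\to0$ completes the proof. ∎

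## Appendix E. Proof of Theorem 2

By (16), $Q^*$ minimizes $NR+B\Psi$ up to $o(NK)$. Lower its eigenvalues to at most $1-1/C_1$, for a large constant $C_1$. By Lemma 7 and $R'(q)=q/(1-q)$, this decreases $NR+B\Psi$ by at least $N$ times the trace removed. That trace is therefore $o(K)$. We may thus assume that $\Lambda^*=(I-Q^*)^{-1}-I$ is bounded.

The normalized MMSE of $\Theta$ given data $\mathcal D'$ equals $1-(NMK)^{-1}\sum_n\mathbb E(g_n^{\mathsf H}g_n')(f_n'^{\mathsf H}f_n)$. In the setting of Lemma 4, with $Q=Q_j(\Lambda)$, Cauchy–Schwarz gives
$$|\mathsf{mse}(\mathcal D')-(1-q_gq_f)|\le C(d+\kappa/\varepsilon)^{1/4}+o(1).\tag{21}$$

Let $\mathsf m(\zeta,\lambda)$ be the MMSE in model (1) with the side observations of Lemma 2. Let $\mathsf m_{\rm ref}(\zeta,\lambda)$ be that of the reference model, averaged over $A$. In each model, the mutual information is concave in $\lambda$, with derivative $NM$ times the MMSE. Lemma 2 thus gives, for fixed $\lambda>0$,
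$$\mathsf m(\zeta,0)\ge\mathsf m_{\rm ref}(\zeta,\lambda)-o(1),\qquad\mathsf m(\zeta,\lambda)\le\mathsf m_{\rm ref}(\zeta,0)+o(1).\tag{22}$$

*Step 1: the converse.* Take $j=\lceil(1-\delta/2)B\rceil$ and $s=j/B$, and put $\Lambda_s=(1-s)\Lambda^*$. Apply (19), and (20) with $\bar Q=Q^*$. For block-diagonal $0\preceq D\preceq I$, they give
$$\big|\mathcal I_j(\Lambda_s+D)-sc-\phi_s(\Lambda_s)-N\,\mathrm{tr}\,D(I-Q^*)\big|\le\big(C\|D\|^2/\delta+o(1)\big)NK.$$
By (9), $\mathcal I_j$ is concave in positive semidefinite directions. Take difference quotients at $\Lambda_s+\varepsilon I$, with step $\varepsilon$, along the identity and along the two block projections. They show that $d$, $|q_g-q_g^*|$ and $|q_f-q_f^*|$ are all at most $C\varepsilon/\delta+o(1)$ at this point.

Add the second observation in (7) with $\lambda=\varepsilon^2$, together with $B$ slots of each type. Then $\kappa\le C\varepsilon^2+o(1)$, and (21) shows that the MMSE is at least $1-q_g^*q_f^*-C(\varepsilon/\delta)^{1/4}-o(1)$. These data include at least $(1-\delta)T_{\mathsf p}$ pilot slots and $(1-\delta)T_{\mathsf d}$ data slots. Removing observations can only increase the error. Average over $A$, apply (22) with $\zeta=0$, and let $\varepsilon\to0$.

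*Step 2: achievability with side information.* Let $\Pi$ be either block projection and fix $\zeta\in(0,1/2]$. Concavity, (20) and $\mathcal I_B(0)=c+o(NK)$ give
$$\zeta N\,\mathrm{tr}\,\Pi(I-Q_B(\zeta\Pi))\le\mathcal I_B(\zeta\Pi)-\mathcal I_B(0)\le\zeta N\,\mathrm{tr}\,\Pi(I-Q^*)+o(NK).$$
Hence $q_g\ge q_g^*-o(1)$ and $q_f\ge q_f^*-o(1)$ at every $\Lambda\succeq\zeta I$. By averaging, some $\zeta'\in[\zeta,2\zeta]$ has $d\le C\varepsilon/\zeta$ at $\zeta'I$. Apply (21) and let $\varepsilon\to0$ to get $\mathsf m_{\rm ref}(2\zeta,0)\le e+o(1)$. By (22), $\mathsf m(2\zeta,\zeta)\le e+o(1)$.

We now return to model (1), and let $\mathcal D$ denote its data. Let $\zeta\to0$ slowly. Let $E$ consist of the side observations and the matrix $A$ of (8). Then $I(E;v,H)=o(NK)$, and the estimator $\mathbb E[\Theta\mid\mathcal D,E]$ has error at most $e+o(1)$.

*Step 3: replacing the side information by pilots.* Take $T^+=\lceil\delta N\rceil$ further pilot slots, with variables $\omega=(W^+,\xi^+,X^+)$ and output $Y^+$. The receiver draws $E'$ from the conditional law of $E$ given all its observations. Let $A'$ be the matrix component of $E'$. Let $\nu'$ be the conditional law of $v$ given $\mathcal D$ and $E$, evaluated at $E'$. The receiver outputs the mean $\hat\Theta'$ of $\Theta$ under $\nu'$.

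Consider the residual
$$\mathcal R=Y^+-A'X^+-\int Z(\tilde v;\xi^+,X^+)\,\nu'(d\tilde v).$$
Since $E'$ and $E$ have the same joint law with the observations, (8) gives
$$\mathbb E|\mathcal R|^2\le T^+M(1+pe)+o(NK).\tag{23}$$
Put $U=(v,H,\mathcal D,E')$. Data processing and the same equality of laws give
$$I(U;\omega)\le I(E';\xi^+,X^+,Y^+\mid\mathcal D)=I(E;\xi^+,X^+,Y^+\mid\mathcal D)\le I(E;v,H)=o(NK).$$

View $\mathcal R$ as a function of $(U,\omega)$, and let $\tilde{\mathcal R}$ be its value at an independent copy of $\omega$. In both residuals, replace $Z$ by $Z^L$ and $X^+$ by its projection, and project $A_0$ and $A'$ onto $\{\|\cdot\|\le C\}$. Each of $(v,H)$ and $(A',\nu')$ is separately independent of $(\xi^+,X^+)$, and the mean of $\nu'$ is the prior. By (10), the residuals change by at most $(CL^{-2}+o(1))NK$ in mean square.

The norm of the clipped residual is convex and Lipschitz in $(W^+,\xi^+)$. By (10), its average over these variables is Lipschitz in $X^+$. Apply Lemma 3 to the three vectors in turn, and let $L\to\infty$. This gives $\mathbb E|\mathcal R|^2=\mathbb E|\tilde{\mathcal R}|^2+o(NK)$.

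By independence, $\mathbb E|\tilde{\mathcal R}|^2\ge T^+M(1+pe')$, where $e'$ is the normalized error of $\hat\Theta'$. Comparing with (23) gives $e'\le e+o(1)$. ∎

## Appendix F. Proofs of the Corollaries

*Corollary 1.* When $T_{\mathsf d}=0$, the potential depends on $Q_f$ only through $R(Q_f)$ and $q_f$. By convexity we may take $Q_f=q_fI$. Each eigenvalue of $Q_g$ then minimizes the same scalar function, which proves the formula.

A nonzero scalar minimizer lies in $(0,1)^2$. Put $\sigma=1+p-pq_gq_f$. Multiplying the two stationarity equations gives
$$\sigma^2=\alpha_{\mathsf p}^2\beta p^2(1-q_g)(1-q_f).$$
But $\sigma\ge(1+p)(1-q_gq_f)>(1+p)\sqrt{(1-q_g)(1-q_f)}$, so $\alpha_{\mathsf p}>\alpha_c$. The same argument applies with the finite ratios $T/N$ and $M/K$.

Conversely, the quadratic part of the potential at zero is $(\beta q_g^2+q_f^2)/2-\alpha_{\mathsf p}\beta pq_gq_f/(1+p)$. It takes negative values when $\alpha_{\mathsf p}>\alpha_c$, and then $q_g^*q_f^*$ stays away from zero. Apply Theorem 2 at a slightly larger training length in the first case and at a slightly smaller one in the second. ∎

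*Corollary 2.* Take $T_{\mathsf p}=0$ and $\Sigma_0=(1+p)I+AA^{\mathsf H}$. Let $D_g$ and $D_f$ be the positive multiples of $\Sigma_0^{-1}$ and $A^{\mathsf H}\Sigma_0^{-1}A$ with Frobenius norm $\sqrt K$. With probability $1-o(1)$, their operator norms are bounded. At $Q=\varepsilon D$, expression (5) exceeds its value at zero by
$$-\varepsilon^2(p/K)\,\mathrm{tr}(D_g\Sigma_0^{-1})\,\mathrm{tr}(D_fA^{\mathsf H}\Sigma_0^{-1}A)+O(\varepsilon^3K).$$
Therefore
$$\mathcal P_A(\varepsilon D)-\mathcal P_A(0)=\varepsilon^2\big(NK-Tp\,|\Sigma_0^{-1}|\,|A^{\mathsf H}\Sigma_0^{-1}A|\big)+O(\varepsilon^3NK).$$
Under the hypothesis, this is at most $-c_1NK$ for some small $\varepsilon$ and $c_1>0$, with probability $1-o(1)$. By (16) and the last claim of Lemma 7, $q_g^*q_f^*\ge c_0>0$. Theorem 2 completes the proof. ∎

*Corollary 3.* By Lemma 7 applied to data slots alone, the data term of $P_{\rm sc}$ is largest at zero. So $\alpha_{\mathsf p}>\alpha_c$ forces a nonzero minimizer. Any nonzero minimizer lies in $(0,1)^2$.

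Put $b=pq_gq_f$ and $\sigma=1+p-b$. Let $D=A^{\mathsf H}A-K^{-1}\mathrm{tr}(A^{\mathsf H}A)I$, and perturb $Q_f$ to $q_f(I+\varepsilon D)$. Since $\mathrm{tr}\,D=0$, the matrix $\Sigma$ is unchanged and $R$ changes only at second order.

At $\varepsilon=0$, write $\hat A=A+\Delta$ and $\Sigma_1=\sigma I+\hat A\hat A^{\mathsf H}$. The entries of $\Delta$ have variance $b/K$. Gaussian integration by parts in $\Delta$ shows that the mean derivative of (5) is
$$\mathbb E\,\mathrm{Re}\,\mathrm{tr}(\Delta D\hat A^{\mathsf H}\Sigma_1^{-1})=-\frac bK\,\mathbb E\big[\mathrm{tr}\,\Sigma_1^{-1}\;\mathrm{tr}(D\hat A^{\mathsf H}\Sigma_1^{-1}\hat A)\big].$$
Moreover,
$$\mathbb E[D\mid\hat A]=\Big(\frac a{a+b}\Big)^2\big(\hat A^{\mathsf H}\hat A-K^{-1}\mathrm{tr}(\hat A^{\mathsf H}\hat A)I\big).$$
After conditioning on $\hat A$, the last trace in the derivative becomes $K(a/(a+b))^2$ times the covariance of $z$ and $z/(\sigma+z)$ under the empirical spectrum of $\hat A^{\mathsf H}\hat A$. Both functions are strictly increasing and the limiting spectrum is nondegenerate. The derivative is therefore at most $-c_1K$ for some $c_1>0$.

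On $\{\|A\|\le C\}$, the second derivative of $\mathcal P_A$ is $O(NK)$ for small $\varepsilon$, and the complement contributes $o(NK)$. A small fixed $\varepsilon$ thus lowers $\mathbb E\mathcal P_A$ by a positive multiple of $NK$. Theorem 1 gives the claim. ∎

## References

[1] Z.-Q. He, H. Liu, X. Yuan, Y.-J. A. Zhang, and Y.-C. Liang, "Semi-blind cascaded channel estimation for reconfigurable intelligent surface aided massive MIMO," arXiv:2101.07315.

[2] Z. Wang, L. Liu, and S. Cui, "Channel estimation for intelligent reflecting surface assisted multiuser communications: Framework, algorithms, and analysis," arXiv:1912.11783.

[3] G. T. de Araújo, A. L. F. de Almeida, R. Boyer, and G. Fodor, "Semi-blind joint channel and symbol estimation for IRS-assisted MIMO systems," *IEEE Trans. Signal Process.*, 2023.

[4] H. Liu, X. Yuan, and Y.-J. A. Zhang, "Matrix-calibration-based cascaded channel estimation for reconfigurable intelligent surface assisted multiuser MIMO," arXiv:1912.09025.

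[5] C.-K. Wen, C.-J. Wang, S. Jin, K.-K. Wong, and P. Ting, "Bayes-optimal joint channel-and-data estimation for massive MIMO with low-precision ADCs," *IEEE Trans. Signal Process.*, 2016.

[6] Y. Kabashima, F. Krzakala, M. Mézard, A. Sakata, and L. Zdeborová, "Phase transitions and sample complexity in Bayes-optimal matrix factorization," *IEEE Trans. Inf. Theory*, 2016.

[7] A. Maillard, F. Krzakala, M. Mézard, and L. Zdeborová, "Perturbative construction of mean-field equations in extensive-rank matrix factorization and denoising," *J. Stat. Mech.*, 2022.

[8] J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová, "Optimal errors and phase transitions in high-dimensional generalized linear models," *Proc. Natl. Acad. Sci.*, 2019.

[9] B. Aubin, A. Maillard, J. Barbier, F. Krzakala, N. Macris, and L. Zdeborová, "The committee machine: Computational to statistical gaps in learning a two-layers neural network," arXiv:1806.05451.

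[10] G. Reeves, "Information-theoretic limits for the matrix tensor product," *IEEE J. Sel. Areas Inf. Theory*, 2020.

[11] H.-B. Chen, J.-C. Mourrat, and J. Xia, "Statistical inference of finite-rank tensors," arXiv:2104.05360.

[12] J. Barbier, J. Ko, and A. A. Rahman, "A multiscale cavity method for sublinear-rank symmetric matrix factorization," arXiv:2403.07189.

[13] G. Reeves and H. D. Pfister, "The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact," *IEEE Trans. Inf. Theory*, 2019.

[14] P.-L. Lions and J.-C. Rochet, "Hopf formula and multitime Hamilton–Jacobi equations," *Proc. Amer. Math. Soc.*, 1986.

[15] S. B. Korada and A. Montanari, "Applications of the Lindeberg principle in communications and statistical learning," *IEEE Trans. Inf. Theory*, 2011.

[16] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in *Proc. SODA*, 2012.

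[17] A. W. Harrow and A. Montanaro, "Testing product states, quantum Merlin–Arthur games and tensor optimization," *J. ACM*, 2013.

[18] D. Russo and J. Zou, "Controlling bias in adaptive data analysis using information theory," in *Proc. AISTATS*, 2016.

[19] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, 2016.

[20] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[21] D. P. Palomar and S. Verdú, "Gradient of mutual information in linear vector Gaussian channels," *IEEE Trans. Inf. Theory*, 2006.
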